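# ESTIMATING NORMAL MIXTURE PARAMETERS AT THE LABELED-DATA RATE WHEN REDUCED FEATURE VECTORS DISTINGUISH THE CLASSES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose that a measurement vector $X\in\mathbb R^n$ comes from one of $m\ge2$ normal classes. Class $i$ has proportion $\alpha_i$, density $f_i$, mean $\mu_i$ and positive definite covariance $\Sigma_i$. We observe an unlabeled sample $x_1,\dots,x_N$ of independent copies of $X$. Put $\xi=(1,x^T)^T$ and $S_i=E_i\{\xi\xi^T\}$, where $E_i$ is expectation in class $i$. The matrix $S_i$ contains both the mean and the non-central second moments of the class. For a $k\times n$ matrix $B$ of rank $k$, let $p_i$ be the density of $BX$ in class $i$, and let $p=\sum\alpha_ip_i$.

Guseman, Peters and Swasdee [13] proposed to fit the mixture to $BX$ alone and to return to $\mathbb R^n$ by the estimates

$$\hat S_i=\frac1N\sum_{t=1}^N w_i(Bx_t)\,\xi_t\xi_t^T, \tag{1}$$

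with $w_i=p_i/p$. They bounded the bias by the discriminatory power lost under $B$. Their condition for zero bias is that $B$ preserve the Bayes probability of correct classification, which for unequal covariances usually forces $k=n$. With other weights, much less is needed. The following is proved in Appendix A.

**Theorem 1:** *Suppose that $p_i\ne p_j$ for all $j\neq i$. Then there is a bounded function $w_i$, depending only on $\alpha_i$ and $p_1,\dots,p_m$, for which (1) is unbiased. If $k<n$ and $p_i=p_j$ for some $j\ne i$, no function of $Bx$ makes (1) unbiased for all mixtures with these transformed parameters.*

Unbiasedness leaves three difficulties. A suitable $B$ may not be known, the $p_j$ must be estimated, and (1) fluctuates on the scale of the widest class. The last is the most serious, since a class may be arbitrarily thinner than the others in arbitrarily many unknown directions. Our main result overcomes all three.

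Let $B_1,\dots,B_L$ be a given list of $k\times n$ matrices of rank $k$, for example the $n$ coordinate functions. We assume, for some $\delta>0$, that

$$\alpha_i\ge\delta \quad\text{for all } i, \tag{2a}$$

$$\max_{l\le L}\ \mathrm{TV}\big(N(B_l\mu_i,B_l\Sigma_iB_l^T),\,N(B_l\mu_j,B_l\Sigma_jB_l^T)\big)\ge\delta\quad\text{for all } i\ne j, \tag{2b}$$

where TV is total variation distance. Thus each pair of classes can be told apart slightly better than by tossing a coin, using some unspecified member of the list. Let $\kappa$ be the least number such that $S_j\preceq\kappa S_i$ for all $i,j$, where $\preceq$ is the positive semidefinite order.

**Theorem 2:** *There is a randomized procedure, with input $m$, $\delta$, $B_1,\dots,B_L$ and the sample, that has the following property. If (2a) and (2b) hold and*

$$N\ge C_1\big(n\log(2\min\{\kappa,n\})+\log 2L\big), \tag{3}$$

*then with probability at least $0.99$ it returns numbers $\hat\alpha_i$, and matrices $\hat S_i$ with upper left entry $1$, such that after renumbering*

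$$|\hat\alpha_i-\alpha_i|\le\gamma,\qquad (1-\gamma)S_i\preceq\hat S_i\preceq(1+\gamma)S_i,\qquad \gamma=C_2\sqrt{n/N}\le\tfrac12, \tag{4}$$

*for all $i$. It uses at most $C_1(Nn^2+Ln\log^22L)$ operations. The constants $C_1,C_2$ are at most $(2/\delta)^c$, where $c$ depends only on $m$ and $k$.*

The proof is in Appendix B. Operations are counted in real arithmetic, with unit cost for elementary functions and random draws, and cost $O(n^3)$ for a symmetric eigendecomposition.

Let $\hat\mu_i$ and $\hat\Sigma_i$ be the mean and covariance read from $\hat S_i$. In affine coordinates for which $S_i=I$, the first is part of a column of $\hat S_i$ and the second is a Schur complement. Hence (4) gives, in the Euclidean and operator norms,

$$\|\Sigma_i^{-1/2}(\hat\mu_i-\mu_i)\|\le C_2\sqrt{n/N}, \tag{5a}$$

$$\|\Sigma_i^{-1/2}\hat\Sigma_i\Sigma_i^{-1/2}-I\|\le C_2\sqrt{n/N}. \tag{5b}$$

These are the rates of the sample mean and covariance when every observation is labeled. The classes may overlap almost completely, and no starting values are needed. Once $N\ge C_1(n\log 2n+\log 2L)$, the guarantee and the operation count are free of condition numbers and of the size of the means.

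For general normal mixtures, Moitra and Valiant [22] gave a procedure that is polynomial for fixed $m$, and Bakshi et al. [3] reduced the sample size and time to $n^{O(m)}$. Lower bounds for statistical query and sum-of-squares methods [10], [11] indicate that efficient procedures need nearly $n^m$ observations in the worst case. Theorem 2 replaces this by $n\log n$ under (2a) and (2b). Other exceptions to the worst case require, for example, identity covariances [12], well separated classes with zero means [1], or separation together with a good starting point [8]. For two classes, Hardt and Price [14] obtain sharp entrywise bounds, measured on the scale of the whole mixture.

Several ingredients have precedents. Lindsay and Basak [18] and Lindberg, Améndola and Rodriguez [17] pass from univariate fits to multivariate parameters by linear moment equations, and Theorem 1 is a form of that idea with bounded weights. Signed weights are used for mixtures with varying concentrations [21]. Weak side information is used in [23], and under conditional independence in [4]; no such independence is assumed here. We also use differential operators that remove components [19], Gaussian reweighting [7], insensitivity of high order to nuisance parameters [20], recursive preconditioning [15], and splitting along thin directions [22]. The new step is Lemma 4. It shows that a bounded number of extra features makes the error of (1) small on the scale of the class being estimated.

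## 2. APPLICATIONS

If one matrix $B$ is chosen on physical grounds, as in [13], take $L=1$. The theorem then asks only that the classes look different under $B$. Almost all of the information useful for classification may lie elsewhere.

If no such matrix is available, take $k=1$ and list the $n$ channels. Condition (2b) then says that any two classes differ noticeably in the mean or variance of at least one channel. The channel may depend on the pair and need not be known. Listing all pairs of channels also admits classes that differ only in a correlation. In both cases the term $\log 2L$ in (3) is negligible.

The procedure first stacks at most $m-1$ members of the list into one matrix $B$. It then maintains, for each class, a matrix $A_i$ within a factor of two of $\alpha_iS_i+M$. The common matrix $M$ starts at the sample second moment and is halved at each step.

To update $A_i$, we enlarge $B$ by the few directions in which each $A_j$ is largest relative to $A_i$. We fit the mixture to this reduced feature vector and apply a truncated form of (1). If $M$ is still not negligible after $O(\log N)$ halvings, one direction separates the classes into two groups almost without error. The groups are then treated separately. The steps are shown in Figure 1.

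```
              select B from the list
                        |
   +----> start a group: M = sample second moment
   |                    |
   |        +--> is M negligible for every class? --yes--> final
   |        |           | no                               estimates
 split <----|--yes-- step limit reached?
 the group  |           | no
            |   enlarge B, fit the reduced mixture,
            +-- form weighted moments, halve M
```

Figure 1. Flow of the Estimation Procedure

## 3. RESULTS

Because (4) is affine invariant, it carries over to densities, classification and regression.

**Corollary 1:** *Under the hypotheses of Theorem 2, with probability at least $0.99$, the estimated densities satisfy $\mathrm{TV}(\hat f_i,f_i)\le Cn/\sqrt N$. The classifier that maximizes $\hat\alpha_i\hat f_i$ has, after renumbering, probability of correct classification within $Cn/\sqrt N$ of the Bayes value. Here $C$ depends only on $m,k,\delta$.*

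**Proof:** By (5a) and (5b), the Kullback–Leibler divergence of $\hat f_i$ from $f_i$ is $O(n\gamma^2)$. Pinsker's inequality gives the first claim. The loss of the classifier is at most $\sum_i\int|\hat\alpha_i\hat f_i-\alpha_if_i|$. QED.

Order $n^2/\varepsilon^2$ observations are needed for total variation error $\varepsilon$ even for a single normal density, up to at most a logarithmic factor [2].

**Corollary 2:** *In class $i$, let $r_i$ be the regression function of the last coordinate on the others, and let $\sigma_i^2$ be the residual variance. Let $\hat r_i$ be computed from $\hat S_i$. Under the hypotheses of Theorem 2, with probability at least $0.99$,*

$$E_i\{(\hat r_i-r_i)^2\}\le4C_2^2\,\sigma_i^2\,n/N\quad\text{for all } i.$$

**Proof:** Standardize the predictors in class $i$ and replace the response by its standardized residual. Then $S_i=I$, and by (4) the estimated coefficient vector has norm at most $\gamma/(1-\gamma)\le2\gamma$. QED.

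Thus each regression in a mixture is estimated at its own noise level, however small that is. It suffices that the response alone satisfy (2b). The nearly linear sample bound of Li and Liang [16] does not assume (2b), but concerns noiseless regressions with well conditioned predictors.

The rate $\sqrt{n/N}$ cannot be improved, since it is already the minimax rate for the mean of one normal class. There is also evidence that no pair can be omitted from (2b). For two classes with a common unknown covariance, [11] gives a sum-of-squares lower bound of nearly $n^2$ observations.

We do not know whether the factor $\log(2\min\{\kappa,n\})$ in (3) is needed. The exponent $c$ obtained below grows rapidly with $m$, so the results concern a fixed number of classes. No numerical experiments are reported.

## APPENDIX A

### PROOF OF THEOREM 1

We use the Hellinger distance $h(p,q)=(1-\int\sqrt{pq})^{1/2}$. It is an affine invariant metric, it does not increase under marginalization, and $\mathrm{TV}\le\sqrt2\,h$. For normal densities it has a closed form. In a fixed dimension, $h(N(0,I),N(\nu,\Gamma))$ and $\|\nu\|+\|\Gamma-I\|$ are within constant factors of each other whenever either is sufficiently small.

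**Lemma 1:** *Let $p_1,\dots,p_J$ be normal densities on $\mathbb R^s$, with $p_1=N(0,I)$ and $h(p_1,p_j)\ge\theta$ for $j\ge2$, where $0<\theta\le1$. Let $e\ge0$ be an integer. There is a function $w$ such that, for every polynomial $q$ of degree at most $e$,*

$$\int wq\,p_1=\int q\,p_1,\qquad\int wq\,p_j=0\quad(j\ge2), \tag{6}$$

*and $|w(z)|\le(2/\theta)^{c}\exp(-\|z\|^2/4)$. The constant $c$, and the number of operations needed to construct and evaluate $w$, depend only on $J,s,e$.*

**Proof:** Let $p_j=N(\nu_j,\Gamma_j)$, $j\ge2$. For some coordinate vector $v$,

$$\rho=\|(I-\Gamma_j)v\|+|v^T\nu_j|\ge\theta/c.$$

Replace $v$ by $v/(1+\rho)$, put $a=\Gamma_jv$, and define

$$D_j\phi=a^T\nabla\phi+v^T(z-\nu_j)\,\phi .$$

Each of $\|a\|$, $\|v\|$, $|v^T\nu_j|$ is at most one, and $D_jp_j=0$. On products $qp_l$, the operator $D_j$ raises the degree of $q$ by at most one. On products $qp_j$ it lowers the degree. Moreover,

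$$D_j(qp_1)=(a^T\nabla q+\psi q)\,p_1,\qquad\psi(z)=v^T(I-\Gamma_j)z-v^T\nu_j .$$

The coefficient vector of $\psi$ has norm $\|\psi\|$ between $\theta/c$ and $1$.

The map $q\mapsto a^T\nabla q+\psi q$ is injective whenever $\psi\ne0$, because $\psi q$ has higher degree than $a^T\nabla q$. Restrict it to polynomials of bounded degree. Its least singular value is a continuous semialgebraic function on the compact set $\|a\|\le1$, $\|\psi\|\le1$, and vanishes only where $\psi=0$. Łojasiewicz's inequality [5, Corollary 2.6.7] bounds such a function below by $\|\psi\|^c/c$. The least singular value is therefore at least $(\theta/2)^c$, after enlarging $c$.

Put $e_j=2^{j-2}(e+1)$ and $D=D_J^{e_J}\cdots D_2^{e_2}$. Let $\deg q\le e$. When $D_j^{e_j}$ is reached in computing $D(qp_j)$, the polynomial factor has degree at most $e+e_2+\dots+e_{j-1}=e_j-1$. Hence $D(qp_j)=0$ for $j\ge2$. Also $D(qp_1)=(Hq)p_1$, where the linear map $H$ has singular values between $(\theta/2)^c$ and $c$.

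It follows that there is a polynomial $q_0$ of degree at most $e$, with coefficients at most $(2/\theta)^c$, that solves the positive definite system

$$\int(Hq_0)(Hq)\exp(-\|z\|^2/2)\,p_1=\int q\,p_1\qquad(\deg q\le e).$$

Let $w=D^*\big((Hq_0)\exp(-\|z\|^2/2)\big)$, where $D^*$ is the formal adjoint. Integration by parts gives (6). Finally, $w$ is $\exp(-\|z\|^2/2)$ times a polynomial of bounded degree with coefficients at most $(2/\theta)^c$. QED.

**Proof of Theorem 1:** Standardize $p_i$, apply Lemma 1 with $p_i$ in the first place and $e=2$, and let $w_i=w/\alpha_i$. The entries of $E_j\{\xi\xi^T\mid BX=y\}$ are polynomials in $y$ of degree at most two. By (6), $E\{w_i(BX)\xi\xi^T\}=S_i$.

Now suppose that $p_i=p_j$ and $k<n$. Complete $BX$ to a coordinate system, and let the last coordinate $U$ be independent of $BX$ in each class. Give $U$ mean $\alpha_j$ in class $i$, mean $-\alpha_i$ in class $j$, and mean zero otherwise. Then $E\{w(BX)U\}=0\ne E_i\{U\}$ for every $w$ for which the expectation exists. QED.

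## APPENDIX B

### PROOF OF THEOREM 2

From now on, $c$ denotes positive constants depending only on $m$ and $k$, and $C$ denotes constants of size at most $(2/\delta)^c$. Their values may change from line to line. All reduced feature vectors have dimension $s\le m(k+29)$.

We first fit the mixture in the reduced space. A polynomial rate is enough. Results of this kind are in [3] and [22]. Lemma 1 gives a short proof, with candidates built from sample points as in [2].

**Lemma 2:** *Consider a mixture of a known number, at most $m$, of normal densities on $\mathbb R^s$. They need not be distinct, and their proportions are at least $\delta$. Let $0<\tau<1$ and $d\ge1$. From $d(2/\delta\tau)^c$ observations, in $d(2/\delta\tau)^c+cd^2$ operations, one can compute a set of at most $m$ normal densities such that, with probability at least $1-e^{-d}$, its Hausdorff distance in $h$ from the set of components is at most $\tau$.*

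**Proof:** Let $g,g'$ be mixtures of at most $m$ normal densities, with proportions at least $\delta/2$. Suppose that a component $g_1$ of $g$ has distance at least $\tau$ from every component of $g'$. We show that

$$\mathrm{TV}(g,g')\ge(\delta\tau/2)^c. \tag{7}$$

Let $K(\theta)=(2/\theta)^c$, with $c\ge1$, bound $|w|$ in Lemma 1 for $J\le2m$ and $e=0$. Put $\theta_0=\tau$ and $\theta_{l+1}=1/(6K(\theta_l))$. For some $l<m$, no component of $g$ has its distance from $g_1$ in $[\theta_{l+1},\theta_l)$.

Apply Lemma 1 to $g_1$ and to all components of either mixture at distance at least $\theta_l$ from it. Each remaining component $g_j$ belongs to $g$ and satisfies $\int wg_j\ge1-2\sqrt2K(\theta_l)\theta_{l+1}>0$. Hence

$$\delta/2\le\int w(g-g')\le2K(\theta_l)\,\mathrm{TV}(g,g'),$$

which proves (7).

By (7), accuracy $\tau/3$ follows if we find a mixture with proportions at least $\delta/2$ within total variation $\zeta=(\delta\tau/2)^c$ of the true one, for a suitable $c$. Draw $c/\delta$ observations. With probability at least $0.99$, each class contributes at least $s+1$ of them.

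Use the first $s+1$ members of a class as an affine frame. In that frame, the mean, covariance and inverse covariance of the class have a distribution depending only on $s$. With probability at least $0.99$ they are bounded by $c$ for all classes.

Now take all frames formed from the observations, all parameters on a grid of mesh $\zeta/c$ within those bounds, and all proportions at least $\delta/2$ on a similar grid. This gives $Q\le(2/\delta\tau)^c$ candidate mixtures, one of them within $\zeta/6$ of the truth. The minimum distance estimate [9, Chapter 6] uses $O(\zeta^{-2}\log Q)$ further observations. With probability at least $0.99$, it selects a candidate whose error is at most three times the least error plus $\zeta/2$. The candidate probabilities that it needs can be found by simulation, at a cost polynomial in $Q/\zeta$.

One run thus has accuracy $\tau/3$ with probability at least $0.9$. Make $O(d)$ independent runs, and return an output within $2\tau/3$ of more than half of the outputs. By Hoeffding's inequality, this has accuracy $\tau$ with probability at least $1-e^{-d}$. QED.

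**Lemma 3:** *Put $\delta_r=4^{1-r}\delta/2$. From $C\log2L$ observations, in $CLn\log^22L$ operations, one can find a matrix $B$ with at most $k(m-1)$ rows and normal densities $\bar p_1,\dots,\bar p_m$ with the following property. With probability at least $0.999$, after renumbering,*

$$h(p_i,p_j)\ge\delta_m\quad(i\ne j),\qquad h(\bar p_i,p_i)\le\delta_m/8. \tag{8}$$

**Proof:** Suppose that some $r<m$ classes are pairwise at least $\delta_r$ apart under the current $B$. This holds for $r=1$ with $B$ empty. Any further class is at distance less than $\delta_r/2$ from at most one of these. By (2b), appending some $B_l$ therefore makes $r+1$ classes pairwise at least $\delta_r/2$ apart.

For each $l$, append $B_l$, delete dependent rows, and apply Lemma 2 with $\tau=\delta_r/32$ and $d=\log(1000mL)$. One fresh batch serves for all $l$. If all fits succeed, some fitted set contains $r+1$ densities that are pairwise at least $3\delta_r/8$ apart. Keep such an $l$. The corresponding true classes are at least $\delta_r/4=\delta_{r+1}$ apart. The densities found in the last round are the $\bar p_i$. QED.

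Fix $B$ and the $\bar p_i$, and assume (8). For a set $G$ of classes, let $\alpha_G=\sum_{j\in G}\alpha_j$ and $T_j=(\alpha_j/\alpha_G)S_j$. By the mixture $G$ we mean the distribution of $X$ given that its class is in $G$. Its proportions are at least $\delta$.

**Lemma 4:** *Let positive definite matrices $A_j$, $j\in G$, be given such that, for some $M\succeq0$,*

$$\tfrac12(T_j+M)\preceq A_j\preceq2(T_j+M)\qquad(j\in G). \tag{9}$$

*Let $d\ge n+1$, $b\ge Cd$ and $\varepsilon=\sqrt{d/b}$. From $2b$ independent observations of the mixture $G$, in $Cbn^2+cd^2$ operations, one can compute matrices $V_i$ such that, with probability at least $1-ce^{-d}-C/b$,*

$$-C\varepsilon A_i\preceq V_i-T_i\preceq C\varepsilon A_i\qquad(i\in G). \tag{10}$$

**Proof:** Fix $i$. Multiply $\xi$ by $A_i^{-1/2}$ and transform all matrices accordingly, so that $A_i=I$. Each $u^T\xi$ is still an affine function of $x$. By (9),

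$$M\preceq2I,\qquad S_j\preceq(2/\delta)A_j. \tag{11}$$

*Construction.* For $j\in G$, let $F_j$ be the span of $29$ leading eigenvectors of $A_j$. Let $\lambda_j$ be the larger of $8$ and the thirtieth largest eigenvalue. If $n+1\le29$, let $F_j$ be the whole space and $\lambda_j=8$.

Let $z$ be a basis for the linear functions of $x$ spanned by the coordinates of $Bx$ and the linear parts of $u^T\xi$, for $u\in F_j$ and $j\in G$. Let $g_j$ be the density of $z$ in class $j$.

Choose an integer $\ell$ at least as large as the exponent in Lemma 2, and put $\tau=\varepsilon^{1/\ell}$. Since $b\ge Cd$, we may assume that $\tau$ is smaller than any prescribed $1/C$. Lemma 2 then needs at most $Cd/\varepsilon\le b$ observations, and we apply it to the first half of the batch.

Let $\hat g_j$ be the fitted density whose $Bx$-marginal is nearest to $\bar p_j$. By (8), with probability at least $1-e^{-d}$, we have $h(\hat g_j,g_j)\le\tau$ for all $j$, and the $\hat g_j$ are pairwise at least $\delta_m/2$ apart. Condition on a first half for which this holds.

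Standardize $z$ so that $\hat g_i=N(0,I)$. Apply Lemma 1 to the $\hat g_j$, with $\hat g_i$ first and $e=2\ell$. The resulting weight satisfies $|w|\le C\omega^2$, where $\omega(z)=\exp(-\|z\|^2/8)$. From the second half of the batch, form

$$V_i=\frac1b\sum_{t=1}^b w(z_t)\,\xi_t\xi_t^T\,\mathbf 1\{\|\xi_t\|^2\le R\},\qquad R=\sqrt{db}=d/\varepsilon .$$

Write $V_i=\sum_jZ_j$, where $Z_j$ collects the terms from class $j$.

*Moments.* For $u\in F_j$ we can write $u^T\xi=a_0+a^Tz$. In class $i$, this has second moment at most $C\|u\|^2$ by (11), and $z$ is nearly standard normal. Therefore

$$|a_0|+\|a\|\le C\|u\|. \tag{12}$$

Suppose that $\lambda_j>8$. For $u\in F_j$, (9) and (11) give

$$u^TS_ju\ge(\lambda_j/2-2)\|u\|^2\ge\lambda_j\|u\|^2/4.$$

The vectors $u\in F_j$ with $E_j\{u^T\xi\}=0$ form a space of dimension at least $28$. On this space $\mathrm{Var}_j(a^Tz)\ge\lambda_j\|u\|^2/4$, so the map $u\mapsto a$ is injective. By (12), $\mathrm{Cov}_j(z)$ has $28$ eigenvalues of size at least $\lambda_j/C$. Consequently,

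$$E_j\{\omega\}\le\det\big(I+\tfrac14\mathrm{Cov}_j(z)\big)^{-1/2}\le C\lambda_j^{-14}. \tag{13}$$

The last bound is trivial if $\lambda_j=8$.

For any unit vector $u$, write $u=u_1+u_2$ with $u_1\in F_j$ and $u_2\perp F_j$. By (12),

$$\omega\,(u^T\xi)^2\le C\omega^{1/2}\big(1+(u_2^T\xi)^2\big).$$

In class $j$, the variable $u_2^T\xi$ is normal with second moment at most $C\lambda_j$. The Cauchy–Schwarz inequality, (13) and $\omega\le1$ now give

$$E_j\big\{(\omega\,(u^T\xi)^2)^r\big\}\le C^r\,r!\,\lambda_j^{\,r-7},\qquad r=1,2,\dots \tag{14}$$

Thus a class that is wide outside the reduced features has so little weight that its low moments stay bounded.

*Bias.* Let $Q=\log(g_j/\hat g_j)$. This is a quadratic polynomial. If $z'$ is $z$ standardized for class $j$, then $|Q|\le c\tau(1+\|z'\|^2)$. Put $P=\sum_{r<\ell}Q^r/r!$. Since $|1-Pe^{-Q}|\le|Q|^\ell e^{2|Q|}$ and $\tau$ is small,

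$$E_j\{(1-Pe^{-Q})^2\}\le c\tau^{2\ell}=c\varepsilon^2 .$$

Let $\Delta_{ij}$ be $1$ if $i=j$ and $0$ otherwise. The polynomial $P\cdot E_j\{(u^T\xi)^2\mid z\}$ has degree at most $2\ell$. By (6), its integral against $(w-\Delta_{ij})\hat g_j$ is zero. Hence

$$E_j\{(w-\Delta_{ij})(u^T\xi)^2\}=E_j\{(w-\Delta_{ij})(u^T\xi)^2(1-Pe^{-Q})\}.$$

By Cauchy–Schwarz, (11) and (14), this is at most $C\varepsilon$ in absolute value.

The truncation changes the expectation by at most

$$R^{-1}E_j\{|w|(u^T\xi)^2\|\xi\|^2\}\le C(n+1)/R\le C\varepsilon.$$

Here we expanded $\|\xi\|^2$ in coordinates and used (14) with $r=2$. Therefore

$$\|E\{Z_j\}-\Delta_{ij}T_i\|\le C\varepsilon. \tag{15}$$

*Fluctuations.* We show that $\|Z_j-\Delta_{ij}T_i\|\le C\varepsilon$ with the required probability. There are three cases.

(a) Let $\lambda_j\le1/\varepsilon$. This includes $j=i$. For a fixed unit $u$, the quantity $u^TZ_ju$ is the average of $b$ independent variables. By (14), their $r$th absolute moments are at most $C^2r!\,(C/\varepsilon)^{r-2}$ for $r\ge2$. Bernstein's inequality [6, Theorem 2.10] bounds the deviation from the mean by

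$$C\big(\sqrt{d/b}+d/(\varepsilon b)\big)=2C\varepsilon,$$

except with probability $2e^{-4d}$. Take a union over a $1/4$-net of the sphere with at most $9^{n+1}$ points. Then $\|Z_j-E\{Z_j\}\|\le C\varepsilon$ except with probability $e^{-d}$, and (15) applies.

(b) Let $\lambda_j>1/\varepsilon$ and $\lambda_j\ge b^{1/3}$. By (14),

$$E\{\|Z_j\|\}\le E_j\{|w|\,\|\xi\|^2\}\le Cd\lambda_j^{-6}\le C\varepsilon/b .$$

Markov's inequality gives $\|Z_j\|\le C\varepsilon$ except with probability $1/b$.

(c) Let $1/\varepsilon<\lambda_j<b^{1/3}$. In class $j$, write $\xi=\bar\xi(z)+\eta$, where $\bar\xi=E_j\{\xi\mid z\}$ and $\eta\sim N(0,\Gamma)$ is independent of $z$. The components of $\xi$ in $F_j$ are functions of $z$, so $\|\Gamma\|\le C\lambda_j$. In particular $\|\Gamma\|\le R$, since $R\ge b^{1/2}$ and $b\ge C$.

Suppose first that $\operatorname{tr}\Gamma>5R$. Given $z$, the norm $\|\xi\|$ is a $\|\Gamma\|^{1/2}$-Lipschitz function of a standard normal vector. Its variance is at most $R$, so its mean is at least $2\sqrt R$. Gaussian concentration [6, Theorem 5.6] gives

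$$P\{\|\xi\|^2\le R\mid z,\ \text{class } j\}\le\exp(-b^{1/6}/C).$$

Thus $Z_j=0$ except with probability $C/b$.

Suppose now that $\operatorname{tr}\Gamma\le5R$. Let $\sum'$ denote summation over the observations from class $j$. Then

$$\|Z_j\|\le\frac Cb\sum\nolimits'\omega_t\|\bar\xi_t\|^2+\frac Cb\Big\|\sum\nolimits'\omega_t\eta_t\eta_t^T\Big\|. \tag{16}$$

The vector $\bar\xi$ lies in a fixed space of dimension at most $s+1$. By (13), (14) and Jensen's inequality, the variable $W=\omega\,(\|\bar\xi\|^2+\lambda_j)$ satisfies

$$E_j\{W\}\le C\lambda_j^{-6}\le C\varepsilon,\qquad E_j\{W^2\}\le C\lambda_j^{-5}\le C\varepsilon^2.$$

By Chebyshev's inequality, $b^{-1}\sum'W_t\le C\varepsilon$ except with probability $1/b$.

Condition on the labels and the $z_t$. For a matrix $\mathcal G$ of independent standard normal entries, Chevet's inequality [24, Section 8.7] states that

$$E\{\|U\mathcal GV\|\}\le c\,(\|U\|_F\|V\|+\|U\|\|V\|_F),$$

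where $\|\cdot\|_F$ is the Frobenius norm. The norm on the left is $\|U\|\|V\|$-Lipschitz in $\mathcal G$. Take $U=\Gamma^{1/2}$ and $V=\operatorname{diag}(\omega_t^{1/2})$. Except with probability $1/b$,

$$\Big\|\sum\nolimits'\omega_t\eta_t\eta_t^T\Big\|\le C\Big(R+\lambda_j\sum\nolimits'\omega_t+\lambda_j\log b\Big).$$

We have $R/b=\varepsilon$ and $\lambda_j\log b/b\le Cb^{-1/2}\le C\varepsilon$. Together with the bound on $\sum'W_t$, this makes (16) at most $C\varepsilon$.

Summing over $j$ and taking a union over $i$ proves (10). The eigendecompositions and weighted sums cost $Cbn^2$ operations, and the fits cost $cb+cd^2$. QED.

**Proof of Theorem 2:** Apply Lemma 3. We then treat groups $G$ of classes, starting with the group of all classes. Every step uses fresh observations.

Assume for the moment that, once a group has been formed, we can tell whether a new observation belongs to it. A batch of size $2b$ from the mixture $G$ is obtained by keeping the first $2b$ members of $G$ among $\lceil4b/\delta\rceil$ observations. By Chebyshev's inequality, there are enough members except with probability $1/b$.

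*Halving.* Put $d_0=\max\{n+1,N^{1/3}\}$ and $b_0=\lceil Cd_0\rceil$, with $C$ so large that the error in (10) is at most $A_i/8$. Let $S=\sum_{j\in G}T_j$, and let $\bar S$ be the sample second moment of $\xi$ in one batch. Since $S_j\preceq S/\delta$, the net argument in case (a) gives

$$\tfrac12S\preceq\bar S\preceq2S$$

except with probability $e^{-d_0}$. Then $M=\bar S$ and $A_j=2\bar S$ satisfy (9).

Stop as soon as $A_j\succeq4M$ for every $j\in G$. Until then, apply Lemma 4 with $d_0,b_0$, and replace $A_j$ by $V_j+M/2$ and $M$ by $M/2$. This preserves (9), because

$$\tfrac18A_j\preceq\tfrac14(T_j+M)\preceq\tfrac12(T_j+M/2).$$

By (9), the stopping condition holds once $T_j\succeq7M$ for all $j$. Since $T_j\succeq\delta\bar S/(2\kappa)$, this takes at most $\lceil\log_2(14\kappa/\delta)\rceil$ steps. At the stop, (9) gives $M\preceq T_j$, and hence

$$A_j\preceq4T_j\qquad(j\in G). \tag{17}$$

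*Splitting.* Suppose that we have not stopped after $t_*=\lceil\log_2(16mN^{8m})\rceil$ steps. Find $i$ and $u$ with $u^TA_iu<4u^TMu$, and put $a_j=u^TA_ju$. Then

$$\min_ja_j<4\cdot2^{-t_*}u^T\bar Su,\qquad\max_ja_j\ge u^T\bar Su/(4m).$$

The ratio of the largest to the smallest $a_j$ exceeds $N^{8m}$. So two consecutive values $a<a'$ in the sorted list satisfy $a'\ge N^8a$. Split $G$ into the classes with $a_j\le a$ and those with $a_j\ge a'$, and start again on each part.

By (9), $u^TS_ju\le2a/\delta$ in the first part, and $u^TS_ju\ge a'/2-2a\ge a'/4$ in the second. Assign a later observation from $G$ to the first part when

$$|u^T\xi|\le(aa')^{1/4}.$$

By Markov's inequality, a member of the first part is misassigned with probability at most $2/(\delta N^4)$.

For the second part, we use the fact that a normal variable with second moment $\sigma^2$ lies in $[-\theta,\theta]$ with probability at most $3\theta/\sigma$. To see this, note that its standard deviation or its absolute mean is at least $\sigma/\sqrt2$. In either case its density is at most $1/\sigma$ on $[-\sigma/3,\sigma/3]$. A member of the second part is therefore misassigned with probability at most $6/N^2$.

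There are at most $m-1$ splits, and each is independent of the later observations. So the run that uses these tests agrees with the run that uses true group membership, except with probability $C/N$. This justifies the temporary assumption.

*Final estimates.* For each group that stops, apply Lemma 4 once more, with $b=\lfloor\delta N/(10m)\rfloor$ and $d=n+c$. Choose $c$ so that the terms $ce^{-d}$ from these applications sum to at most $0.001$. By (10) and (17),

$$(1-\gamma')T_i\preceq V_i\preceq(1+\gamma')T_i,\qquad\gamma'=C\sqrt{n/N}.$$

The upper left entry $v_i$ of $V_i$ thus estimates $\alpha_i/\alpha_G$ with relative error at most $\gamma'$. Let $\hat\alpha_G$ be the fraction of members of $G$ among the observations scanned for this batch. With probability at least $0.999$, all of these fractions have error at most $C/\sqrt N$. The estimates

$$\hat S_i=V_i/v_i,\qquad\hat\alpha_i=\hat\alpha_Gv_i$$

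satisfy (4), provided that $C_1$ is large enough.

*Sample size, probability and cost.* There are at most $2m-1$ groups. The halving steps therefore use at most $Cd_0\min\{\log2\kappa,\log N\}$ observations. If $d_0=n+1$, then $\log N\le3\log(n+1)$, and this number is at most $Cn\log(2\min\{\kappa,n\})$. Otherwise it is at most $CN^{1/3}\log N$. By (3), it is at most $N/4$ in both cases. Lemma 3 uses at most $N/4$ observations, and the final batches use at most $N/2$.

There are $O(\log N)$ halving steps, and each fails with probability at most $CN^{-1/3}$ given the earlier successes. The total probability of failure is thus at most $0.003+CN^{-1/3}\log N$, which is below $0.01$ for large $C_1$.

Finally, the terms $Cbn^2$ in Lemma 4 sum to at most $CNn^2$, and so do the terms $cd^2$. Adding the cost of Lemma 3 gives the stated operation count. QED.
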